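# An Exponential Label Advantage for High-Order Rényi Mutual Learning of Two-Layer Networks at Gibbs Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies why identical students gain from imitating each other in Rényi Divergence Deep Mutual Learning (RDML). We analyze two-layer ReLU students of width $h$ in dimension $d$ at the Gibbs equilibrium of their joint loss, with all sizes at most $e^{cd}$. When the divergence is evaluated on polynomially many unlabeled Gaussian inputs, agreement turns a Gaussian weight prior into a sparsity prior. Two students then learn any teacher with $r\le h$ bounded neurons from $N$ labels at rate $\tilde O(rd/N)$, with only logarithmic dependence on $h$. This holds at every Rényi order for regression and logit matching, and at polynomially large orders for binary softmax outputs. For softmax outputs a large order is necessary. On an explicit problem with $h=e^{\Theta(d)}$, high-order RDML succeeds with $O(d^4)$ labels, while Kullback–Leibler mutual learning and independent training with the same prior stay near chance with $e^{\Omega(d)}$ labels. We do not bound the time needed to reach equilibrium.

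## 1 Introduction

Deep Mutual Learning (DML) [1] is modeled on a study group, in which each network fits the labels and also imitates its peers. The benefit is puzzling when the students share both an architecture and a dataset, since none of them has information that the others lack. Zhang et al. [1] suggested that the students find wider optima. Huang et al. [2] replaced the Kullback–Leibler (KL) divergence with the Rényi divergence of order $\alpha$, found that orders above one often work best, and asked for generalization bounds that explain the gain.

We give such bounds for two-layer networks at equilibrium. A wide student that learns alone carries many neurons with arbitrary directions. A peer can imitate such a neuron only by owning one with a similar direction, and this coincidence is exponentially unlikely in the dimension. Switching the neuron off is much cheaper, because its direction then remains free. Two students that must agree therefore keep only the neurons that the labels pay for.

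This argument requires agreement of the logits. Softmax students can escape a divergence of small order by becoming overconfident together. A large Rényi order closes this route, whereas a large weight on the KL divergence does not.

Our contributions, for sizes at most $e^{cd}$ and a divergence evaluated on sufficiently many Gaussian inputs, are as follows.

1. For regression, logit matching and high-order softmax RDML, agreement induces sparsity (Theorem 1). It yields an oracle inequality in which the width enters only logarithmically (Theorem 2).
2. For regression at a large order, with a narrow teacher and somewhat more Gaussian examples than neurons, the training inputs alone give a gain over independent training (Theorem 3).
3. With softmax outputs and a prior of at least the standard scale, orders below a power of the width fail with few labels, for every cohort size (Theorem 4). This gives an exponential separation from high-order RDML (Corollary 1).

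## 2 Deep Mutual Learning

The dataset $\{(x_n,y_n)\}_{n\le N}$ is i.i.d. with $x_n\in\mathbb R^d$. Student $k\in\{1,\dots,K\}$ has parameters $\theta_k$ and computes

$$f_k(x)=\sum_{i=1}^h a_{k,i}\,(w_{k,i}\cdot x)_+,\qquad a_{k,i}\in\mathbb R,\quad |w_{k,i}|=1 .$$

Under the prior $P$ of one student, the $a_{k,i}$ are $\mathcal N(0,\sigma^2)$, the $w_{k,i}$ are uniform on the sphere, and all are independent. Let $\mathcal F_r$ be the class of such networks with $r$ neurons and coefficients in $[-\sigma,\sigma]$.

An output $z$ defines a label distribution $p_z$. In regression, $p_z=\mathcal N(z,1)$. In binary classification,

$$p_z(y)=e^{yz/2-A(z)},\qquad y=\pm1,\qquad A(z)=\log(2\cosh(z/2)).$$

The true label at $x$ has distribution $p_{f_0(x)}$ for a measurable function $f_0$. We use the squared Hellinger risk

$$\mathrm{Err}(f)=\mathbb E_x\int\big(\sqrt{p_{f(x)}}-\sqrt{p_{f_0(x)}}\big)^2\le 2 .$$

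In regression, it is within constant factors of $\mathbb E_x\min\{1,(f-f_0)^2\}$. In classification, the test error of $\operatorname{sign}f$ exceeds the Bayes error by at most $2\sqrt{\mathrm{Err}(f)}$.

We write $\|\cdot\|$ for the $L^2$ norm over $x$. The letters $c,C$ denote positive absolute constants that may change between lines. The absolute constants $c_0$ and $C_0$ are fixed sufficiently small and sufficiently large, respectively.

### 2.1 Rényi Divergence Deep Mutual Learning

The students are compared on $U$ *transfer inputs* $u$. The loss of student $k$ is $\mathcal L_k=\mathcal L_k^{base}+\mathcal L_k^{div}$, where

$$\mathcal L_k^{base}=-\sum_n\log p_{f_k(x_n)}(y_n),\qquad \mathcal L_k^{div}=\frac{\lambda}{K-1}\sum_{j\ne k}\sum_u D_\alpha\big(f_j(u)\,\|\,f_k(u)\big).$$

If $\lambda=1$ and the transfer inputs are the training inputs, this is $N$ times the loss in [2].

**Rényi Divergence.** The divergence of order $\alpha>0$ between densities $p,q$ is $\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}$. It is nonnegative, nondecreasing in $\alpha$, and extends to the KL divergence at $\alpha=1$ [3]. We consider three variants.

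- *Regression.* Here $D_\alpha(z\|z')=\alpha(z-z')^2/2$ is the Rényi divergence between the Gaussian label distributions.
- *Logit matching.* Classification uses the same quadratic divergence, which is the rescaled limit of a high distillation temperature [4].
- *Softmax.* Classification uses the Rényi divergence between $p_z$ and $p_{z'}$, as in [2].

In the first two variants, the order is only a weight. In the third, put $\bar D_\alpha(z,z')=D_\alpha(z\|z')+D_\alpha(z'\|z)$. For $\alpha>1$,

$$\bar D_\alpha(z,z')=\frac{A(\alpha z+(1-\alpha)z')+A(\alpha z'+(1-\alpha)z)-A(z)-A(z')}{\alpha-1}.\tag{1}$$

Appendix A derives this identity and the next two remarks.

**Remark 1.** A large order compares logits: $0\le|z-z'|-\bar D_\alpha(z,z')\le\frac{|z|+|z'|+3}{2(\alpha-1)}$.

**Remark 2.** Confident students can evade a fixed order. If $\alpha\ge2$ and the four arguments of $A$ in (1) share a sign and have modulus at least $t$, then $\bar D_\alpha(z,z')\le2e^{-t}$.

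### 2.2 The Equilibrium

At inverse temperature $\beta>0$, the Gibbs equilibrium of the cohort is

$$\pi\ \propto\ \exp\Big(-\beta\sum_k\big(\mathcal L_k^{base}+\tfrac12\mathcal L_k^{div}\big)\Big)\,P^{\otimes K}.\tag{2}$$

Setting $\lambda=0$ gives independent training.

The divergence is symmetric in the first two variants, and in the softmax variant at $\alpha=1/2$. In these cases, $\pi$ is the invariant law of the Langevin version of the algorithm in [2]: each student descends its own loss with its peers frozen, subject to weight decay and Brownian noise. At other softmax orders, including KL, (2) corresponds to differentiating through both arguments of the divergence. All our theorems are statements about (2).

## 3 Properties of RDML

This section states the positive results. The proofs are in Appendices B and C. Put $\kappa=\alpha\lambda/8$ in the first two variants and $\kappa=\lambda/8$ in the softmax variant. For an integer $J\ge1$, define

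$$R=\sigma hdN,\qquad M=RU(1+\kappa),\qquad L=\log M,\qquad V=Uh^{-1/J}\min\{1,\kappa R^{-4J}\}.$$

**Assumption 1.** We have $K=2$, $\beta=1/4$ and $\sigma\ge1$. The transfer inputs are i.i.d. $\mathcal N(0,I_d)$, and

$$L\le c_0d,\qquad V\ge C_0hL .$$

In the softmax variant, we also have $\alpha\ge1+M$.

The condition on $V$ can be met in two ways. With constant $\kappa$, polynomially many transfer inputs suffice. With $\kappa\ge R^{4J}$, it suffices that $U\ge C_0h^{1+1/J}L$, which can be far below the number $hd$ of parameters. We have not optimized the exponents.

### 3.1 Agreement Induces Sparsity

Define the *agreement prior* $\Pi\propto\exp(-\frac18(\mathcal L_1^{div}+\mathcal L_2^{div}))P^{\otimes2}$. It is the equilibrium in the absence of labels. Call a neuron *active* if $|a_{k,i}|>1/R$ and *silent* otherwise. Let $S$ be the number of active neurons in the two students.

**Theorem 1.** *Under Assumption 1, with probability at least $1-1/M$ over the transfer inputs, all of them have norm at most $2\sqrt d$ and the following hold.*

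*(i) $\mathbb E_\Pi\exp(c\min\{dS,V\})\le C$.*

*(ii) For every $1\le r\le h$ and $g\in\mathcal F_r$,*

$$\Pi\Big(|f_k(x)-g(x)|\le\frac{2|x|}{dN}\ \text{ for all }x\text{ and }k=1,2\Big)\ge e^{-CrdL}.$$

Part (i) charges of order $d$ nats for each active neuron, up to a total of order $V$. Part (ii) says that silencing the other $h-r$ neurons costs essentially nothing. Under $P$, it would cost at least of order $h-r$ nats.

### 3.2 Generalization Guarantee

In the theorems below, $\mathbb E$ averages over the data, the transfer inputs and a draw from $\pi$.

**Theorem 2.** *Suppose Assumption 1 holds and the transfer inputs are independent of the data. Let the distribution of $x$ be arbitrary with $\mathbb E|x|^2\le d$, and let $f_0$ be arbitrary. Then, for $k=1,2$,*

$$\mathbb E\,\mathrm{Err}(f_k)+\frac{\mathbb E\min\{dS,V\}}N\ \le\ C\min_{1\le r\le h}\ \inf_{g\in\mathcal F_r}\Big\{\|g-f_0\|^2+\frac{rdL}N\Big\}.$$

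The students adapt to the best width $r$ without knowing it. The transfer inputs need not resemble the data, so they can be generated synthetically.

The theorem also gives a precise sense in which the students occupy a wide region. If $f_0\in\mathcal F_r$ and $V\ge2hd$, then $\mathbb ES\le CrL$. The directions of all the other $2h-S$ neurons can be changed arbitrarily and simultaneously, and no output moves by more than $|x|/(dN)$.

### 3.3 Using Only the Training Inputs

The next result uses the loss of [2] with no additional inputs.

**Theorem 3.** *Consider regression with $x\sim\mathcal N(0,I_d)$ and $f_0\in\mathcal F_r$, where $1\le r\le h/d$. Let the transfer inputs be the training inputs, and let $\lambda=1$ and $\alpha\ge8R^{4J}$. Suppose Assumption 1 holds, so that $N\ge C_0h^{1+1/J}L$. Then*

$$\mathbb E\,\mathrm{Err}(f_k)\le C\,(h^{1/J}+L^2)\,\frac{rdL}N .$$

*A student trained independently with the same $h,\sigma,\beta$ and data has $\mathbb E\,\mathrm{Err}(f)\ge ch/(NL^5)$.*

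For example, take $r$ fixed, $\sigma=1$, $h=d^2$, $J=10$, $N=\lceil d^{2.25}\rceil$ and $\alpha=8R^{40}$. Each student has far more parameters than examples. The risk is $\tilde O(d^{-1.05})$ with a peer and $\tilde\Omega(d^{-0.25})$ without one.

## 4 Study of the Rényi Order

Assumption 1 asks for a large order in the softmax variant. Could the KL divergence succeed instead with a larger weight, a lower temperature or more students? The next theorem, proved in Appendix D, rules this out over an exponentially large range of weights and temperatures.

**Theorem 4.** *For each $\varepsilon\in(0,1/4)$ there are $h_\varepsilon$ and $C_\varepsilon$ with the following property. For $h\ge h_\varepsilon$ and $d\ge2$, there is a classification problem with $x\sim\mathcal N(0,I_d)$ and Bayes error at most $\varepsilon$, whose $f_0$ has at most $C_\varepsilon\log^2h$ neurons with coefficients $\pm1$, on which small orders fail.*

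*Precisely, consider the softmax variant with i.i.d. $\mathcal N(0,I_d)$ transfer inputs independent of the data. Let $K\ge2$, $\lambda\ge0$, $\beta>0$ and $\sigma\ge h^{-1/2}$. If*

$$(1+\alpha)\,dN\le h^{1/10}\qquad\text{and}\qquad\log\big(hU(1+\beta)(1+\lambda)\big)\le c_0d,$$

*then every student has expected test error at least $1/2-\varepsilon$.*

The reason is that the cohort has a cheap way to make its loss negligible. All students memorize the labels and confidently predict one class on the transfer inputs. Learning the teacher is far less likely under the prior.

**Corollary 1.** *Fix $\varepsilon\in(0,1/4)$. Let $h$ be sufficiently large, with $9\log h\le c_0d$ and $d\le h^{1/20}$. On the problem of Theorem 4, use the softmax variant with $K=2$, $\beta=1/4$, $\sigma=\lambda=1$ and $U=h^7$ unlabeled examples.*

- *At order $\alpha=h^9$, the expected test error is at most $2\varepsilon$ with $N=\lceil C'_\varepsilon d\log^3h\rceil$ labels, where $C'_\varepsilon$ depends only on $\varepsilon$.*
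- *At any order $\alpha\le2$, and for independent training, it is at least $1/2-\varepsilon$ for all $N\le h^{1/20}/3$.*

*For $h=\lfloor e^{c_0d/9}\rfloor$, these label counts are $O_\varepsilon(d^4)$ and $e^{\Omega(d)}$.*

*Proof.* For the first claim, take $J=1$. For large $h$ we have $R\le h^{1.2}$, $1+M\le h^9$, $L\le9\log h$ and $V\ge h^{1.2}/8$. Thus Assumption 1 holds, and Theorem 2 gives $\mathbb E\,\mathrm{Err}(f_k)\le\varepsilon^2/4$ when $C'_\varepsilon$ is large. The second claim follows from Theorem 4. ∎

## 5 Related Work

Mutual learning was introduced for deep networks in [1]. The theory in [2] bounds the gradient norm during training and leaves generalization open. Allen-Zhu and Li [5] explain ensembling and two-stage distillation on multi-view data. Co-regularization [6] reduces complexity through agreement between two prescribed kernel classes. Our students have the same class, so agreement excludes no function from it. The gain comes from a change in relative volumes.

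Baldassi et al. [7] couple replicas in parameter space to favor wide regions. We use the same broad idea, with a coupling that sees only outputs. Martinelli et al. [8] recover a teacher by clustering the neurons shared by independently trained students, which is a related intuition.

For a single network, Buzaglo et al. [9] show that a random quantized interpolator learns a narrow teacher. Their results cover deep networks. For two layers, their sample bound scales as $rd+h$, and they point out its linear dependence on the student's width. In our setting, a peer removes the corresponding term. Sparsity can also be imposed through an explicit prior [10], and mean-field scaling gives another route to width-robust learning [11]. Theorem 4 does not apply to those priors.

Several steps of our proofs adapt known methods. The passage from prior mass to risk is the standard argument for tempered posteriors [12]. Second differences locate ReLU kinks in model extraction [13], and Lemma 4 is the Hadamard-power argument used in [14]. Rubin et al. [15] derive sample-size lower bounds for single networks from large deviations of the prior. We apply that strategy to the classification error of a coupled cohort.

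## 6 Conclusion

At equilibrium, two wide two-layer students that agree on their logits at enough Gaussian inputs generalize like narrow networks. For softmax outputs, a Rényi order polynomial in the problem size achieves this. Some power of the width is necessary in the setting of Corollary 1.

These orders are much larger than those tested in [2], so our theorems do not quantify the gains reported there. Deeper students, finite training time, and the stationary law of softmax training with frozen peers at $\alpha\ne1/2$ remain open here.

## Appendix A. Derivations

For softmax outputs,

$$\log\sum_yp_z(y)^\alpha p_{z'}(y)^{1-\alpha}=A(\alpha z+(1-\alpha)z')-\alpha A(z)-(1-\alpha)A(z').$$

Adding the two directions gives (1). The function $A$ is $\frac12$-Lipschitz, and $A(z)=|z|/2+\log(1+e^{-|z|})$.

The Lipschitz property gives $\bar D_\alpha\le|z-z'|$. The first two arguments in (1) differ by $(2\alpha-1)(z-z')$, so their values under $A$ sum to at least $(\alpha-1)|z-z'|$. Also $A(z)+A(z')\le(|z|+|z'|+3)/2$. This proves Remark 1. In Remark 2, the linear parts of the four terms cancel, and each remainder lies in $[0,e^{-t}]$.

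We use three standard estimates. For $w$ uniform on the sphere, a unit vector $v$, $0<\eta\le1$ and $u\sim\mathcal N(0,I_d)$,

$$\Pr(|w\cdot v|>\tfrac12)\le2e^{-d/8},\quad \Pr(|w-v|\le\eta)\ge(\eta/3)^d,\quad \Pr\big(|u|\notin[\tfrac12\sqrt d,2\sqrt d]\big)\le2e^{-d/4}.\tag{3}$$

The size conditions of the theorems force $d$ to exceed any given absolute constant once $c_0$ is small.

## Appendix B. Theoretical Analysis of the Agreement Prior

Absorb the sign of the second student into its coefficients and write

$$\Delta(x)=f_1(x)-f_2(x)=\sum_{i=1}^{2h}b_i(w_i\cdot x)_+ .$$

Under $P^{\otimes2}$, these $2h$ neurons are i.i.d. Let $\phi_i\in\mathbb R^U$ list the values $(w_i\cdot u)_+$ on the transfer inputs. Put $\Psi(v)=\kappa\sum_u|v_u|^\nu$, with $\nu=1$ for softmax and $\nu=2$ otherwise, and define

$$\Pi_0\propto e^{-\Psi(\sum_ib_i\phi_i)}P^{\otimes2}.$$

Then $\Pi_0=\Pi$ in the quadratic variants. We first analyze $\Pi_0$ and then pass to the softmax variant. In Section B.1, the transfer inputs are fixed and have norm at most $2\sqrt d$.

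### B.1 Adding and Pairing Neurons

For fixed $w_1,\dots,w_m$, $t\in(0,\infty]$ and $v\in\mathbb R^U$, let

$$z_m^t(v)=\mathbb E_b\Big[\mathbf 1\{|b_i|\le t\text{ for all }i\le m\}\,e^{-\Psi(v+\sum_{i\le m}b_i\phi_i)}\Big].$$

Write $Z_m^t=\mathbb E_wz_m^t(0)$ and $Z_m=Z_m^\infty$. Thus $Z_0=1$, and $Z_{2h}$ normalizes $\Pi_0$.

**Lemma 1.** *The function $z_m^t$ is even and log-concave, and*

$$e^{-\Psi(v)}z_m^t(0)\le z_m^t(v)\le z_m^t(0).$$

*Moreover, $Z_{m+1}^t\le Z_m^t$ and $Z_{m+1}\ge M^{-3}Z_m$.*

*Proof.* The integrand, including the Gaussian density, is even and log-concave in $(v,b)$. Marginals of log-concave functions are log-concave [16], and an even log-concave function is largest at zero.

For $\nu=1$, the lower bound follows from the triangle inequality. For $\nu=2$, expand the square and average over $b$ and $-b$. The cross term contributes a hyperbolic cosine, which is at least one.

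Now take $v=b_{m+1}\phi_{m+1}$. The upper bound gives monotonicity in $m$. If $|b_{m+1}|\le1/M$, then $\Psi(v)\le2\sqrt d\,\kappa U/M\le1$. This event has probability at least $c/(\sigma M)\ge eM^{-3}$, which gives the last claim. ∎

Call neuron $i$ *paired* if $|w_i\cdot w_j|>1/2$ for some $j\ne i$. Let $T$ be the number of paired neurons.

**Lemma 2.** *If $L\le c_0d$, then $\Pi_0(T\ge s)\le e^{-ds/20}$ for all $s>0$. The same bound holds for a single student under $P$ if $h\ge2$ and $\log h\le c_0d$.*

*Proof.* Join two neurons when $|w_i\cdot w_j|>1/2$, and two-color a spanning forest of the paired neurons. If $T\ge s$, the larger color class contains a set $I$ of $m=\lceil s/2\rceil$ neurons, each with a neighbor outside $I$.

Fix $I$. By Lemma 1, integrating $e^{-\Psi}$ over the coefficients outside $I$ gives at most $z_{2h-m}^\infty(0)$, which depends only on the directions outside $I$. Given those directions, all neurons in $I$ have such neighbors with probability at most $(4he^{-d/8})^m$. A union bound over $I$ gives

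$$\Pi_0(T\ge s)\le(8h^2e^{-d/8})^m\,\frac{Z_{2h-m}}{Z_{2h}}\le(8h^2M^3e^{-d/8})^m\le e^{-dm/10}.$$

Under $P$, the same argument applies without the ratio of normalizing constants. ∎

### B.2 Unpaired Neurons Cause Disagreement

**Lemma 3.** *Let $g(x)=\sum_{j\le m}b_j(w_j\cdot x)_+$. Let $I$ be a set of neurons that are unpaired within $g$ and satisfy $|b_i|>t$. For $u\sim\mathcal N(0,I_d)$,*

$$\Pr\big(|g(u)|\ge ct/m\big)\ge c|I|/m .$$

*Proof.* Let $u'$ be an independent copy of $u$ and put $\xi=1/(4m)$. Both vectors $u_\pm=(u\pm\xi u')/\sqrt{1+\xi^2}$ are standard Gaussian. By homogeneity,

$$\sqrt{1+\xi^2}\,\big(g(u_+)+g(u_-)\big)-2g(u)=\sum_jb_j\big(\xi|w_j\cdot u'|-|w_j\cdot u|\big)_+ .\tag{4}$$

For $i\in I$, let $\mathcal E_i$ be the event that $1\le|w_i\cdot u'|\le2$, that $|w_i\cdot u|\le\xi/2$, and that all the other positive parts in (4) vanish.

The first two conditions have probability at least $c\xi$. Condition on values of $w_i\cdot u$ and $w_i\cdot u'$ satisfying them. For $j\ne i$, the variable $w_j\cdot u$ is then Gaussian with variance at least $3/4$. It is independent of $w_j\cdot u'$, whose expected modulus is at most $2$. Hence the $j$-th positive part is nonzero with probability at most $2\xi$. Since $2\xi m=1/2$, we obtain $\Pr(\mathcal E_i)\ge c\xi$.

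The events $\mathcal E_i$ are disjoint. On each of them, (4) has modulus at least $t\xi/2$, so one of $|g(u_+)|,|g(u_-)|,|g(u)|$ is at least $t\xi/10$. These three variables have the same distribution, and the claim follows. ∎

### B.3 Proof of Theorem 1

**Step 1: the event $\mathcal B=\{S>2T\}$ is negligible.** Fix parameters in $\mathcal B$. Let $t_j=R^{-1-2j}$, and let $I_j$ count the unpaired neurons with $|b_i|>t_j$. Then $I_0\ge S-T>T$, so $1\le I_0\le\dots\le I_J\le2h$. Some $j<J$ therefore satisfies $I_{j+1}\le(2h)^{1/J}I_j$.

Let $g$ consist of the neurons of $\Delta$ with $|b_i|>t_{j+1}$. Their number is at most $I_{j+1}+T\le4h^{1/J}I_j$, and also at most $2h$. Lemma 3 gives $|g(u)|\ge ct_j/h$ with probability at least $ch^{-1/J}$.

When $|u|\le2\sqrt d$, we have $|\Delta(u)-g(u)|\le4h\sqrt d\,t_j/R^2\le4t_j/(hd^{3/2})$. Since $d$ is large, $h\le e^{c_0d}$ and $t_j\ge R^{1-2J}$, it follows from (3) that

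$$\Pr\big(|\Delta(u)|\ge R^{-2J}\big)\ge ch^{-1/J}.$$

Thus $\mathbb E_ue^{-\kappa|\Delta(u)|^\nu}\le1-cV/U$. By independence and Fubini's theorem, $\int_{\mathcal B}e^{-\Psi}dP^{\otimes2}$ has expectation at most $e^{-cV}$ over the transfer inputs.

By Markov's inequality, (3) and Assumption 1, with probability at least $1-1/M$ this integral is at most $e^{-cV/2}$ and all transfer inputs have norm at most $2\sqrt d$. Fix such inputs. Lemma 1 gives $Z_{2h}\ge e^{-6hL}$. As $V\ge C_0hL$, we obtain $\Pi_0(\mathcal B)\le e^{-cV}$ with a smaller $c$. Combining this with Lemma 2 gives

$$\Pi_0(S\ge s)\le e^{-ds/40}+e^{-cV}\qquad(s\ge1).$$

This proves (i) for $\Pi_0$. It also gives $\Pi_0(S=0)\ge1/2$.

**Step 2: inserting a teacher.** Let $g=\sum_{i\le r}a_i^*(w_i^*\cdot x)_+\in\mathcal F_r$ and $\eta=M^{-3}$. Let $G$ be the event that

$$|a_{k,i}-a_i^*|\le\eta\quad\text{and}\quad|w_{k,i}-w_i^*|\le\eta\qquad(k=1,2,\ i\le r),$$

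and that all other neurons are silent. On $G$,

$$|f_k(x)-g(x)|\le(2h\sigma\eta+h/R)|x|\le2|x|/(dN).$$

The contribution $v$ of the $2r$ selected neurons to $\Delta$ satisfies $|v_u|\le8h\sigma\eta\sqrt d\le1/M$, so $\Psi(v)\le1$. By (3) and Lemma 1,

$$\Pi_0(G)\ge\Big(\frac{c\eta}\sigma\,(\eta/3)^d\Big)^{2r}e^{-1}\,\frac{Z^{1/R}_{2h-2r}}{Z_{2h}} .$$

The last ratio is at least $Z_{2h}^{1/R}/Z_{2h}=\Pi_0(S=0)\ge1/2$. This proves (ii) for $\Pi_0$.

**Step 3: softmax outputs.** By Remark 1 and $\alpha\ge1+M$, we have $d\Pi/d\Pi_0=e^\Xi/\mathbb E_{\Pi_0}e^\Xi$, where

$$0\le\Xi\le\frac{\kappa U\,(2\sqrt d\sum_i|b_i|+3)}{2M}\le1+\frac1{2h}\sum_i\frac{|b_i|}\sigma .$$

Given all directions, the law of $b_i$ under $\Pi_0$ is $\mathcal N(0,\sigma^2)$ reweighted by $z_{2h-1}^\infty(b_i\phi_i)$. By Lemma 1, this weight is nonincreasing in $|b_i|$. Hence $\mathbb E_{\Pi_0}e^{2|b_i|/\sigma}\le2e^2$, and convexity gives $\mathbb E_{\Pi_0}e^{2\Xi}\le2e^4$.

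Consequently $\Pi(G)\ge c\,\Pi_0(G)$, which gives (ii). The Cauchy–Schwarz inequality gives (i) after halving $c$. ∎

## Appendix C. Theoretical Analysis of the Generalization Guarantees

### C.1 Proof of Theorem 2

Fix transfer inputs for which Theorem 1 holds. Define

$$\ell_k=\sum_n\log\frac{p_{f_0(x_n)}(y_n)}{p_{f_k(x_n)}(y_n)},\qquad F=-\log\mathbb E_\Pi e^{-(\ell_1+\ell_2)/4}.$$

Then $d\pi/d\Pi=e^{F-(\ell_1+\ell_2)/4}$. For any nonnegative function $H$ of the parameters, Jensen's inequality gives

$$\mathbb E_\pi H\le F+\log\mathbb E_\Pi e^{H-(\ell_1+\ell_2)/4}.\tag{5}$$

For fixed parameters, $\mathbb E_{data}e^{-\ell_k/2}=(1-\mathrm{Err}(f_k)/2)^N$. By Cauchy–Schwarz,

$$\mathbb E_{data}e^{-(\ell_1+\ell_2)/4}\le e^{-N(\mathrm{Err}(f_1)+\mathrm{Err}(f_2))/4}.$$

Take $H=\frac N4\sum_k\mathrm{Err}(f_k)+c\min\{dS,V\}$. Average (5) over the data and move this expectation inside the logarithm. Theorem 1(i) yields $\mathbb E_{data}\mathbb E_\pi H\le\mathbb E_{data}F+C$.

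For the event $G$ of Step 2 above, Jensen's inequality also gives

$$F\le\log\frac1{\Pi(G)}+\frac14\mathbb E_\Pi[\ell_1+\ell_2\mid G].$$

Both label models satisfy $\mathrm{KL}(p_z\|p_{z'})\le(z-z')^2/2$. On $G$, we have $\|f_k-g\|^2\le4/(dN^2)$. Therefore

$$\mathbb E_{data}F\le CrdL+N\|g-f_0\|^2 .$$

Divide by $N$. The excluded transfer inputs have probability at most $1/M$. Since $\mathrm{Err}\le2$ and $N,V\le M$, they add at most $3/N$ to the left side of the theorem. ∎

### C.2 The ReLU Kernel

Let $\mathrm{He}_l$ be the orthonormal Hermite polynomials, and let $\mu_l$ be the coefficients of $t\mapsto t_+$ in this basis. Classically, $\mu_0=1/\sqrt{2\pi}$, $\mu_l=0$ for odd $l\ge3$, and $\mu_l^2=((l-3)!!)^2/(2\pi\,l!)\asymp l^{-5/2}$ for even $l\ge2$. For unit vectors $v,v'$ and a standard Gaussian $u$,

$$\mathbb E\,\mathrm{He}_l(v\cdot u)(v'\cdot u)_+=\mu_l(v\cdot v')^l,\qquad \mathbb E(v\cdot u)_+(v'\cdot u)_+=\Gamma(v\cdot v'),\tag{6}$$

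where $\Gamma(t)=\sum_l\mu_l^2t^l$. By homogeneity, a uniform unit vector $w$ satisfies

$$\mathbb E(w\cdot x)_+(w\cdot x')_+=|x||x'|\,\Gamma(\cos(x,x'))/d .$$

**Lemma 4.** *If unit vectors $v_1,\dots,v_q$ satisfy $|v_i\cdot v_j|\le1/2$ for $i\ne j$, then $(\Gamma(v_i\cdot v_j))_{ij}\succeq c(\log2q)^{-3/2}I$.*

*Proof.* Each matrix $((v_i\cdot v_j)^l)_{ij}$ is positive semidefinite. For $l\ge\log_2(2q)$, it dominates $I/2$ by Gershgorin's theorem. Sum these matrices with weights $\mu_l^2$. ∎

### C.3 Proof of Theorem 3

**The upper bound.** Now $\Pi$ depends on the training inputs, so we condition on inputs for which Theorem 1 holds. Averaging over the labels alone gives

$$\mathbb E_ye^{-\ell_k/2}=\exp\Big(-\frac18\sum_n(f_k-f_0)^2(x_n)\Big).$$

The argument of Section C.1, with $g=f_0$, therefore yields

$$\mathbb E_y\mathbb E_\pi\Big[\sum_n(f_k-f_0)^2(x_n)+\min\{dS,V\}\Big]\le CrdL.\tag{7}$$

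We use sparsity to pass to new inputs. For networks $g$ with at most $s\le3h$ neurons and arbitrary coefficients, the sets $\{|g|>t\}$ have VC dimension $O(sd\log(sd))\le CsdL$ [17]. For a class of VC dimension $D\ge1$, the relative VC inequality [18, Section 5.1] states the following. With probability at least $1-\delta$, every set has probability at most twice its empirical frequency plus $C(D\log2N+\log(1/\delta))/N$.

Take $\delta=1/(3hN)$, use a union bound over $s$, and integrate against $2t\,dt$ on $(0,1)$. With probability at least $1-1/N$, all these networks satisfy

$$\mathbb E_x\min\{1,g(x)^2\}\le\frac2N\sum_ng(x_n)^2+\frac{CsdL^2}N .$$

Apply this to the active part of $f_k$ minus $f_0$, which has at most $S+r$ neurons. The silent part is bounded by $|x|/(dN)$, so

$$\mathrm{Err}(f_k)\le\frac CN\sum_n(f_k-f_0)^2(x_n)+\frac{CrdL^2}N+C\min\Big\{1,\frac{SdL^2}N\Big\}.$$

Here $V=Nh^{-1/J}$. The last minimum is thus at most $(h^{1/J}+L^2)\min\{dS,V\}/N$. The bound follows from (7), since the excluded inputs contribute at most $4/N$.

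**The lower bound.** Since $N\ge h\ge d$, with probability at least $1/2$ the Gaussian input matrix has operator norm at most $3\sqrt N$ and all $|x_n|\le2\sqrt d$. Fix such inputs. The independent student has law proportional to $e^{-\ell/4}P$, where $\ell$ is its log-likelihood ratio.

The one-student version of $G$ has $P$-probability at least $e^{-C(h+rd)L}\ge e^{-ChL}$. Apply the one-student version of (5) with $H=dT/40$. Lemma 2 and $\mathbb E_ye^{-\ell/4}\le1$ give $\mathbb ET\le ChL/d\le h/4$. With probability at least $1/2$, at least $h/2$ neurons are therefore unpaired. Fix such directions and the labels.

Write $\varphi(x)=((w_i\cdot x)_+)_{i\le h}$. The coefficient vector is now Gaussian with precision

$$\Omega=\sigma^{-2}I+\frac14\sum_n\varphi(x_n)\varphi(x_n)^\top,\qquad\operatorname{tr}\Omega\le4hN .$$

The eigenvectors with eigenvalues above $16N$ span a space of dimension at most $h/4$. Let $Y(x)$ be the squared distance from $\varphi(x)$ to this space. The conditional variance of $f(x)$ is at least $Y(x)/(16N)$.

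By Lemma 4 and eigenvalue interlacing, $\mathbb E_x\varphi\varphi^\top$ has at least $h/2$ eigenvalues above $cL^{-3/2}$. Hence $\mathbb E_xY\ge chL^{-3/2}$, while $\mathbb E_xY^2\le\mathbb E_x|\varphi|^4\le3h^2$. The Paley–Zygmund inequality gives $Y\ge chL^{-3/2}$ with probability at least $cL^{-3}$.

Finally, a Gaussian variable $W$ with any mean satisfies $\mathbb E\min\{1,W^2\}\ge c\min\{1,\operatorname{Var}W\}$. Applying this to $f(x)-f_0(x)$ gives $\mathbb E\,\mathrm{Err}(f)\ge chL^{-9/2}/N$. ∎

## Appendix D. Theoretical Analysis of Small Orders

We prove Theorem 4 in three parts:

1. Except on an event of tiny prior probability, a network classifies like a polynomial of low degree.
2. Such polynomials cannot predict our teacher.
3. The equilibrium is too close to the prior to favor the exceptional event.

Put $\delta=\varepsilon/5$ and $q=\lceil h^{1/4}\rceil$. The hypotheses give $d\le h^{1/10}$ and $\log h\le c_0d$. Throughout, $h$ is large in terms of $\delta$. Call a list of points *spread* if their norms lie in $[\frac12\sqrt d,2\sqrt d]$ and their pairwise cosines have modulus at most $1/2$.

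### D.1 Typical Networks

**Lemma 5.** *Let $l_0=\lceil C\delta^{-2}\log h\rceil$, with $C$ sufficiently large. Except on an event of $P$-probability at most $4e^{-q}$, the sign of $f$ agrees with the sign of a polynomial of degree at most $l_0$ outside a set of Gaussian measure $2\delta$.*

*Proof.* Rescaling preserves signs, so assume $\sigma=h^{-1/2}$.

We first show that $f$ is rarely close to zero. Fix spread points $x_1,\dots,x_q$. Given the directions, $(f(x_j))_j$ is Gaussian, and each covariance entry is an average of $h$ independent variables in $[0,4d]$. By Lemma 4, the expected covariance dominates $\gamma^2I$, where $\gamma^2=c(\log h)^{-3/2}$.

By Hoeffding's inequality, all entries are within $\gamma^2/(2q)$ of their means, except with probability at most

$$2q^2\exp\Big(-\frac{h\gamma^4}{32q^2d^2}\Big)\le\Big(\frac\delta{2e}\Big)^q .$$

The inequality uses $h/(q^2d^2)\ge ch^{3/10}$. Outside this event, the covariance dominates $\gamma^2I/2$. Put $t=\delta\gamma/(4e)$. Bounding the Gaussian density gives

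$$P\big(|f(x_j)|\le t\text{ for all }j\big)\le(2t/\gamma)^q+(\delta/2e)^q=2(\delta/2e)^q .$$

Suppose that $\{x:|f(x)|\le t\}$ has measure at least $\delta$. Drawing $q$ Gaussian points one at a time and using (3), we find that they all lie in this set and are spread with probability at least $(\delta/2)^q$. By Fubini's theorem, such networks $f$ have $P$-probability at most $2e^{-q}$.

Next, let $f_>$ be the part of $f$ of Hermite degree above $l_0$. Put $\tau^2=\sum_{l>l_0}\mu_l^2\le Cl_0^{-3/2}$. The corresponding parts of the neurons have Gram entries $\sum_{l>l_0}\mu_l^2(w_i\cdot w_j)^l$.

By Lemma 2, $T<q$ except with probability $e^{-q}$. In that case, since $h2^{-l_0}\le1$, the absolute row sums of the Gram matrix are at most $(q+2)\tau^2$, and so is its operator norm. Gaussian concentration in the coefficients gives

$$\|f_>\|\le\tau+\tau\sqrt{2q(q+2)/h}\le2\tau$$

except with probability $e^{-q}$. Our choice of $l_0$ ensures $4\tau^2\le\delta t^2$, so $|f_>|\le t$ outside a set of measure $\delta$. Thus $|f|>t\ge|f_>|$ outside a set of measure $2\delta$, and there $f$ and $f-f_>$ have the same sign. ∎

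### D.2 The Teacher

Let $m$ be the least even integer with $m\ge l_0/\delta$. Write the first two coordinates of $x$ in polar form $(\rho,\vartheta)$, and define

$$g_0(x)=\sum_{j=0}^{m-1}(-1)^j\rho\,|\sin(\vartheta-\pi j/m)| .$$

Each term is, up to sign, the modulus of a unit linear form, and so consists of two ReLU neurons.

Because $m$ is even, rotation by $\pi/m$ changes the sign of $g_0$. On $0\le\vartheta\le\pi/m$, the function is linear in $x$ and takes opposite values on the two boundary rays. Its angular derivative jumps by $2\rho$ at $\vartheta=0$. These facts give

$$g_0(x)=\frac{\rho\sin(\vartheta-\pi/2m)}{\cos(\pi/2m)}\qquad(0\le\vartheta\le\pi/m).$$

Hence the sign of $g_0$ alternates over $2m$ equal sectors. Since $\mathbb E\rho^{-1}<\infty$, we also have $\Pr(m|g_0|\le s)\le Cs$ for all $s>0$.

Take $f_0=\lceil C/\delta\rceil\,m\,g_0$. The Bayes error is at most $\mathbb Ee^{-|f_0|}\le\delta$. By repeating neurons, we can write $f_0$ with $2m^2\lceil C/\delta\rceil\le C_\varepsilon\log^2h$ neurons and coefficients $\pm1$.

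Fix $\rho$ and the remaining coordinates. A polynomial of degree at most $l_0$ either vanishes on the resulting circle or has constant sign on each of at most $2l_0$ arcs. The integral of $\operatorname{sign}f_0$ over any arc, in normalized angular measure, has modulus at most $1/(2m)$. The two signs therefore have correlation at most $l_0/m\le\delta$.

Consequently, every network outside the exceptional event of Lemma 5 satisfies $\mathbb E_x[\operatorname{sign}f\,\operatorname{sign}f_0]\le5\delta$. Its test error is at least $1/2-4\delta$.

### D.3 Proof of Theorem 4

By (3), the $N+U$ training and transfer inputs are spread with probability at least $1-e^{-cd}$. Fix such inputs and any labels. Put $s(x_n)=y_n$ on the training inputs and $s(u)=1$ on the transfer inputs.

**A memorizing function.** Let $l$ be the least even integer with $2^l\ge8N$, and define

$$g(x)=\frac{|x|}{\sqrt d}\Big(1-2\sum_{n:\,y_n=-1}\cos(x,x_n)^l\Big).$$

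Since the inputs are spread, $s(x)g(x)\ge3/8$ at each of them.

By (6), $g(x)=\mathbb E[\chi(v)(v\cdot x)_+]/\sqrt d$ for a standard Gaussian $v$ and a polynomial $\chi$ with $\|\chi\|_2\le1/\mu_0+2N/|\mu_l|$. Write $v=|v|w$ and put $\psi(w)=\mathbb E[\chi(v)|v|/\sqrt d\mid w]$. By Cauchy–Schwarz, $\|\psi\|_2\le\|\chi\|_2$. Thus

$$g(x)=\mathbb E_w\psi(w)(w\cdot x)_+,\qquad\|\psi\|_2\le CN\log^2h .$$

**Its prior cost.** Put $B=512(1+\alpha)d$. Let $Q$ be the law of a student with independent neurons, uniform directions and $a\mid w\sim\mathcal N(\sigma B\psi(w)/\sqrt h,\sigma^2)$. Then $\mathbb E_Qf=\sigma\sqrt h\,Bg$, and

$$\mathrm{KL}(Q\|P)=B^2\|\psi\|_2^2/2\le Ch^{1/5}\log^4h .$$

In particular, $\mathbb E_Qa^2\le2\sigma^2$. Symmetrization and Rademacher contraction give

$$\mathbb E_Q\sup_{|x|\le2\sqrt d}|f(x)-\mathbb E_Qf(x)|\le8\sqrt d\,\sqrt{h\,\mathbb E_Qa^2}\le12\sigma\sqrt{hd}.$$

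Let $\mathcal E$ be the event that this supremum is at most $24\sigma\sqrt{hd}$, so that $Q(\mathcal E)\ge1/2$. For every law $Q'$ and event $\mathcal E'$, data processing gives

$$Q'(\mathcal E')\log\frac1{P(\mathcal E')}\le\mathrm{KL}(Q'\|P)+\log2.\tag{8}$$

Hence $P(\mathcal E)\ge\exp(-Ch^{1/5}\log^4h)$.

**Its loss.** Suppose that all $K$ students lie in $\mathcal E$, and put $\alpha'=2+\alpha$. At each of the $N+U$ inputs,

$$s(x)f_k(x)=\Lambda(x)(1+\zeta_k),\qquad\Lambda(x)=\sigma\sqrt h\,B|g(x)|\ge2d,\qquad|\zeta_k|\le\frac{64\sqrt d}B\le\frac1{4\alpha'} .$$

For any two students, the four arguments in (1) at order $\alpha'$ thus have sign $s(x)$ and modulus at least $d$. Remark 2 and monotonicity in the order give $\bar D_\alpha\le2e^{-d}$. Each label contributes at most $e^{-d}$ to a base loss. The exponent in (2) therefore has modulus at most $K\beta(N+\lambda U)e^{-d}\le K$.

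**Conclusion.** The normalizing constant of (2) is at least $(P(\mathcal E)/e)^K$. All losses are nonnegative, so

$$\mathrm{KL}(\pi\|P^{\otimes K})\le CKh^{1/5}\log^4h .$$

The KL divergence from a product measure is at least the sum of the divergences of the marginals. The students are exchangeable, so each marginal $\pi_k$ satisfies $\mathrm{KL}(\pi_k\|P)\le Ch^{1/5}\log^4h$.

By (8), the exceptional event of Lemma 5 has $\pi_k$-probability at most $Ch^{-1/20}\log^4h$. For large $h$, this probability and the probability that the inputs are not spread sum to at most $\delta$. By Section D.2, the expected test error is at least $1/2-5\delta=1/2-\varepsilon$. ∎
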